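\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\eps\varepsilon
\let\phi\varphi
\newcommand{\U}{\mathcal U_n}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sq}{\sigma_{\rm q}}
\newcommand{\scq}{\sigma_{\rm cq}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf Quantum complexity of universal access structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz placed the complexity of the universal access structure with $n$
minimal qualified sets asymptotically between $n/\log_2n$ and $n/e$. We
determine its order of magnitude when the shares may be quantum systems,
measured by their entropy. Whenever the $n$ minimal qualified sets pairwise
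intersect, as no-cloning requires, a quantum secret can be shared perfectly
with complexity at most $(2+o(1))n/\log_2n$. Universal structures need
$(1-o(1))n/\log_2n$, and this is tight if all but a $1/n$ fraction of the
participants lie in every minimal qualified set. For classical secrets the
same holds with the bounds halved. Stabilizer schemes for universal
structures need at least $n/4$, so they miss the optimum by an unbounded
factor. If an arbitrarily small decoding error and one public quantum state
are allowed, classical shares suffice for a classical secret, and the
complexity of the universal structure is then $(1+o(1))n/\log_2n$. The purely
classical problem remains open.

\noindent{\bf Keywords:} quantum secret sharing; complexity; entropy method;
stabilizer codes.

\noindent{\bf MSC numbers:} 94A62, 81P94, 81P70.
\end{abstract}

\section{Introduction}

An access structure on a finite set $P$ of participants is specified by its
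minimal qualified sets $A_1,\dots,A_n$; we assume $n\ge3$ throughout. The
{\it type} of a participant $p$ is $S_p=\{j:p\in A_j\}$. The structure is
{\it universal} if every subset of $[n]=\{1,\dots,n\}$ occurs as a type, and
$\U$ stands for any such structure. The {\it complexity} of a scheme is the
largest entropy of a share divided by the entropy of the secret. Logarithms
are to base 2.

Csirmaz \cite{universal} showed that $\U$ is the hardest structure with $n$
minimal qualified sets, and that its complexity is asymptotically between
$n/\log n$ and $n/e$. The case $n=4$ was studied in \cite{four}. The gap
leaves open whether the shares must grow linearly with the number of minimal
qualified sets. Williamson \cite{williamson} recently removed the logarithm
from the lower bound of \cite{large}, which is stated in terms of the number
of participants. His structures have exponentially many minimal qualified
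sets, so they do not bear on this question.

We answer the question for quantum secret sharing \cite{cgl,gottesman,smith}.
Here the dealer encodes a secret of dimension $M$ into finite-dimensional
quantum shares. The scheme is {\it perfect} if qualified sets recover the
secret exactly and the state of each unqualified set does not depend on it.
As in \cite{imai}, entropy means von Neumann entropy, taken for the maximally
mixed secret. Let $\sq(\Gamma)$ be the infimum of the complexities of perfect
schemes for a quantum secret, and let $\scq(\Gamma)$ be the same for a
classical secret with quantum shares. A quantum secret can be shared only if
$\Gamma$ is {\it intersecting}, that is, any two minimal qualified sets meet.
Universal structures are intersecting. The quantum one-time pad \cite{hybrid}
and the scheme of \cite{universal} give $\sq(\U)\le 2n/e+O(1)$, and we know of
no earlier sublinear bound. Put
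\[
  \lambda_n=\min_{N>n}\frac N{\log(N-n+1)}=(1+o(1))\frac n{\log n};
\]
the estimate follows by taking $N=n+\lceil n/\log n\rceil$. We prove the
following.

\begin{itemize}
\item Every intersecting $\Gamma$ with $n$ minimal qualified sets has
$\sq(\Gamma)\le2\lambda_n$ and $\scq(\Gamma)\le\lambda_n$. Universal
structures need asymptotically at least half of these amounts, so
\[
   \sq(\U)=\Theta(n/\log n)\quad\text{and}\quad\scq(\U)=\Theta(n/\log n)
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). If all but a $1/n$ fraction of
the participants of $\U$ lie in every $A_j$, the lower bounds are
asymptotically exact (Theorem \ref{thm:core}).
\item Perfect stabilizer schemes for a quantum secret on $\U$ have complexity
at least $n/4$ (Theorem \ref{thm:stabilizer}). They are worse than general
quantum schemes by a factor $\Omega(\log n)$.
\item For a classical secret, with perfect secrecy and an arbitrarily small
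decoding error, few quantum resources are needed (Theorem
\ref{thm:classical}). Classical shares and one public quantum state give
complexity arbitrarily close to $\lambda_n$ for every access structure, which
is asymptotically optimal for $\U$. Without a public state, $\U$ has schemes
of complexity $O(n/\log n)$ in which only $n$ of its exponentially many
participants hold quantum shares.
\end{itemize}

Turning a classical secrecy code into a quantum code by superposition is an
established idea \cite{smith,devetak}; Sun and Jafar \cite{sunjafar} use it
with linear codes for arbitrary erasure patterns. Superdense coding of shares
goes back to \cite{gottesman}. What we add is a suitable nonlinear code and a
way to make it exact. The general lower bound is the independent sequence
method \cite{tight,large,universal}, which Sarvepalli \cite{sarvepalli}
carried over to quantum secrets; we only adapt it to $\U$.

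We do not determine the complexity of $\U$ for purely classical schemes, and
a factor 2 remains between our bounds for $\sq$ and $\scq$ in general.
Standard facts on quantum information can be found in \cite{wilde}.

\section{Reduction}

The reduction in \cite{universal} makes some shares public, which cannot be
done with quantum shares. In this section we reduce the construction of
quantum schemes to the existence of a single classical object, which depends
on $n$ but not on the structure. We use two facts about types. A set $B$ is
unqualified exactly when the types of the participants outside $B$ cover
$[n]$. Also $\bigcap_{p\in A_j}S_p=\{j\}$, since no other minimal qualified
set contains $A_j$.

Fix integers $N>n$, $L\ge1$ and $M\ge2$. A {\it ball} is a vector in $[N]^L$,
and a {\it flag} is a vector in $\Z_M^n$; the two kinds are regarded as
distinct. A {\it configuration} is a sequence $x=(x_1,\dots,x_n)$ of balls and
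flags in which any two balls differ in every coordinate. We write $x_{-j}$ for
$x$ without its $j$-th entry. For $S\subseteq[n]$ the {\it summary} $x[S]$ has
two parts.
\begin{itemize}
\item The ball part $x^b[S]$ is the $L\times N$ zero-one matrix whose $l$-th
row marks the $l$-th coordinates of the balls $x_j$, $j\in S$. It does not
record which ball is where.
\item The flag part $x^f[S]$ lists the flags $x_j$, $j\in S$, together with
their indices.
\end{itemize}
As balls never collide, $x[S]$ and $x[T]$ determine $x[S\cup T]$, $x[S\cap T]$
and $x[S\setminus T]$. Moreover $x[\{j\}]$ determines $x_j$. Let $\bar x$
denote the summary of the whole of $[n]$.

\begin{definition}\label{def:blind}
A {\it blind coloring} is a family of probability distributions $w_c$,
$c\in\Z_M$, on configurations such that
\begin{enumerate}
\item[(i)] $w_c(x)$ depends only on $c$ and $\bar x$;
\item[(ii)] the supports of the $w_c$ are disjoint;
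\item[(iii)] for each $j$, the distribution of $x_{-j}$ under $w_c$ does not
depend on $c$.
\end{enumerate}
\end{definition}

Thus $\bar x$ reveals the {\it color} $c$, while any $n-1$ entries of $x$ say
nothing about it. Entropies of $x$ and of its summaries refer to the mixture
$\frac1M\sum_cw_c$.

Fix $j$, and let $u$ be the summary of $x_{-j}$. The set of entries $x_j$ that
complete $x_{-j}$ to a configuration depends only on $u$. By (i), $w_c(x)$ is a
function $w_c(x_j,u)$. Put
\[
   \ket{\phi_{c,u}}=\sum_{x_j}\sqrt{w_c(x_j,u)}\,\ket{x_j}.
\]
For fixed $u$ these $M$ vectors are orthogonal by (ii), and have a common norm
$\alpha_u$ by (iii). Hence there is an isometry, defined on their span, with
\begin{equation}\label{eq:decode}
   \ket{\phi_{c,u}}\longmapsto\alpha_u\ket c\qquad\text{for all }c\in\Z_M.
\end{equation}
This will be the decoder. We let $\omega=e^{2\pi i/M}$ and
$\ket{\hat t}=M^{-1/2}\sum_c\omega^{tc}\ket c$.

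\begin{claim}\label{claim:direct}
Let $\Gamma$ be intersecting, with $n$ minimal qualified sets. Given a blind
coloring, put $\mu=\max_SH(x[S])/\log M$. Then $\scq(\Gamma)\le\mu$ and
$\sq(\Gamma)\le2\mu$.
\end{claim}
\begin{proof}
Give the $p$-th tensor factor of
\[
   V\ket c=\sum_x\sqrt{w_c(x)}\,\bigotimes_{p\in P}\ket{x[S_p]}
\]
to participant $p$. The summaries held by $A_j$ determine $x_j$. So all the
summaries together determine $x$, and $V$ is an isometry by (ii).

We show that $A_j$ can invert $V$. As $\Gamma$ is intersecting, the types of
the members of $A_j$ cover $[n]$. Their summaries therefore determine
$\bar x$, and with it the summary $u$ of $x_{-j}$. They can reversibly replace
their summaries by $x_j$, $u$ and the summaries $x[S_p\setminus\{j\}]$,
$p\in A_j$. The other participants already hold summaries of this last form.
This turns $V\ket c$ into
\[
  \sum_u\ket{\phi_{c,u}}\ket u\ket{\Theta_u},\qquad
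  \ket{\Theta_u}=\sum_{x_{-j}\text{ with summary }u}\ \bigotimes_{p\in P}
  \ket{x[S_p\setminus\{j\}]}.
\]
The first two registers belong to $A_j$. Applying (\ref{eq:decode}) controlled
on $u$ leaves $\ket c$ tensored with a vector independent of $c$. By
linearity, every input of $V$ is recovered.

Now let $B$ be unqualified. The summaries outside $B$ determine $\bar x$,
hence the color. Consequently
\begin{equation}\label{eq:dephase}
   \mathrm{Tr}_{P\setminus B}\bigl(V\ket c\bra{c'}V^\dagger\bigr)=0
   \qquad\text{for }c\ne c'.
\end{equation}
So the state of $B$ depends only on the diagonal of the input.

Share a classical secret $t$ as $V\ket{\hat t}$. The states $\ket{\hat t}$ are
orthogonal and have the same diagonal, so the scheme is perfect. The entropy
of a state is at most the entropy of its diagonal, so the share of $p$ has
entropy at most $H(x[S_p])$.

To share a quantum secret, choose $t\in\Z_M$ uniformly and share it as above.
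Apply the shift $\ket c\mapsto\ket{c+t}$ to the secret, and encode the result
by a second copy of $V$. A qualified set recovers $t$ and the shifted secret,
and undoes the shift. For an unqualified set, the state of the first copy is
independent of $t$. By (\ref{eq:dephase}), its state in the second copy
depends only on the diagonal of the shifted secret, and the average of this
diagonal over $t$ is uniform. The entropy bound follows by subadditivity.
\end{proof}

A {\it public register} is a quantum system that belongs to no participant
and is not counted in the complexity. It is at the disposal of whichever
coalition is under consideration, qualified or not.

\begin{claim}\label{claim:public}
Given a blind coloring, every access structure with $n$ minimal qualified sets
has a perfect scheme with a public register for a secret in $\Z_M$. The share
of $p$ consists of $LN$ classical bits and a quantum register of entropy at
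most $H(x^f[S_p])$. The public register has entropy at most $H(x)$.
\end{claim}
\begin{proof}
Give each participant $p$ an independent uniform zero-one $L\times N$ matrix
$z_p$. For the secret $t$ prepare
\begin{equation}\label{eq:public}
  M^{-1/2}\sum_{c,x}\omega^{tc}\sqrt{w_c(x)}\;\ket x_Q\otimes
  \bigotimes_{p\in P}(-1)^{z_p\cdot x^b[S_p]}\,\ket{x^f[S_p]},
\end{equation}
where the dot is the entrywise inner product. The register $Q$ is public, and
the $p$-th factor goes to $p$.

Let $B$ be unqualified. For each $p\notin B$, average over $z_p$ and trace out
the register of $p$. The term of the density matrix belonging to a pair $x,x'$
survives only if $x[S_p]=x'[S_p]$ for all $p\notin B$. Then
$\bar x=\bar x'$, so $x$ and $x'$ have the same color and the phases involving
$t$ cancel. This proves secrecy.

Using $Q$ as a control, the members of $A_j$ remove their own signs and reset
their own registers. The remaining signs and registers depend on $x$ only
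through $x_{-j}$. They now split $Q$ into $\ket{x_j}\ket{x_{-j}}$ and apply
(\ref{eq:decode}) to the first part, controlled on the second. This yields
$\ket{\hat t}$, which they measure. The entropy bounds again come from the
diagonals.
\end{proof}

\section{Upper bound}

In this section we construct blind colorings in which flags are rare. Without
flags a summary takes only $LN$ bits. On the other hand, given all the other
balls, the last one still has $(N-n+1)^L$ possible positions. This mismatch is
the source of the logarithmic saving. A random coloring exploits it
approximately, and the flags serve to remove the error.

\begin{lemma}\label{lemma:hash}
Fix $N>n$ and $\eta>0$, and put $M=\lfloor(N-n+1)^L/L^2\rfloor$. For all large
$L$ there is a function $h$ from zero-one $L\times N$ matrices to $\Z_M$ with
the following property. Take any collection of at most $n-1$ balls differing
in every coordinate, and add a uniformly random ball that differs from all of
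them in every coordinate. Then $h$ of the resulting ball part takes each value
with probability between $(1-\eta)/M$ and $(1+\eta)/M$.
\end{lemma}
\begin{proof}
We may assume $\eta<1$. Choose $h$ uniformly at random. For a fixed
collection there are at least $(N-n+1)^L\ge ML^2$ balls to add, and they give
distinct matrices. By the Chernoff bound, a fixed value violates the
conclusion with probability at most $2\exp(-\eta^2L^2/3)$. Only the ball part
of the collection matters, so there are at most $2^{LN}M$ cases. This number
is $2^{O(L)}$, and the union bound applies.
\end{proof}

The corrections in the next proof are made by inclusion and exclusion, in the
spirit of Shearer's measure for the local lemma \cite{shearer}.

\begin{lemma}\label{lemma:exact}
Fix $N>n$ and $0<\gamma<1$. For all large $L$ there is a blind coloring with
$M=\lfloor(N-n+1)^L/L^2\rfloor$ colors such that, under each $w_c$, each entry
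$x_j$ is a flag with probability $\gamma$.
\end{lemma}
\begin{proof}
Define a distribution $\nu$ on configurations as follows. Each entry
independently becomes a uniform flag with probability $\gamma$. The remaining
entries are then chosen uniformly among the families of balls that differ in
every coordinate. Given $x_{-j}$, the entry $x_j$ is a uniform flag with
probability $\gamma$, and otherwise a uniform ball compatible with $x_{-j}$.

For a signed measure $\rho$ on configurations let
$\|\rho\|=\max_x|\rho(x)|/\nu(x)$. Call $\rho$ {\it symmetric} if $\rho(x)$
depends only on $\bar x$. Let $F_j$ be the linear operator on signed measures
that replaces the $j$-th entry by an independent uniform flag. Knowing
$F_j\rho$ is the same as knowing the marginal of $\rho$ on $x_{-j}$. The
operators $F_j$ are idempotent, commute, preserve symmetry and never decrease
the number of flags. They satisfy $\|F_j\rho\|\le\|\rho\|/\gamma$. Put
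\[
    \Pi=\prod_{j=1}^n(I-F_j),\qquad\text{so that}\quad F_j\Pi=0
    \ \text{ for all }j.
\]

Let $\eta_0=0$ and $\eta_{k+1}=\eta_k+(2/\gamma)^n(\eta+3\eta_k)$, where
$0<\eta<1$ is so small that $\eta_n\le1$. Take $h$ from Lemma
\ref{lemma:hash}. If $x$ has exactly $k$ flags, define its color to be
\[
    g(x)=h\bigl(x^b[\,[n]\,]\bigr)+\sum_{j:\ x_j\text{ is a flag}}x_j(k),
\]
where $x_j(k)$ is the $k$-th coordinate of the flag and the sum is empty for
$k=0$. The color depends only on $\bar x$.

Fix $c$. We construct signed measures $\rho_0=\nu,\rho_1,\dots,\rho_{n+1}$
with the following properties.
\begin{enumerate}
\item[(a)] $\rho_k$ is symmetric, and $F_j\rho_k=F_j\nu$ for all $j$.
\item[(b)] On configurations with fewer than $k$ flags, $\rho_k$ is
nonnegative and vanishes unless $g(x)=c$.
\item[(c)] On configurations with at least $k$ flags,
$|\rho_k(x)/\nu(x)-1|\le\eta_k$, and $\rho_k(x)$ does not depend on the flag
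coordinates numbered $k$ or higher.
\end{enumerate}
These hold for $k=0$. Given $\rho_k$ with $k\le n$, let
\[
  \Delta(x)=\begin{cases}
  \bigl(M\cdot\mathbf 1[g(x)=c]-1\bigr)\rho_k(x)
        &\text{if $x$ has exactly $k$ flags},\\
  0&\text{otherwise},\end{cases}
\]
and put $\rho_{k+1}=\rho_k+\Pi\Delta$. Property (a) is immediate.

Consider the marginal $\sum_{x_j}\Delta(x_j,x_{-j})$. It can be nonzero only
if $x_{-j}$ has $k-1$ or $k$ flags. If it has $k-1$, the sum runs over flags
$x_j$. By (c), $\rho_k$ does not depend on $x_j(k)$, while $g$ takes every
value once as $x_j(k)$ varies. So the marginal is zero. If $x_{-j}$ has $k$
flags, the sum runs over the compatible balls, on which $\nu$ is constant. By
Lemma \ref{lemma:hash}, the factor $M\cdot\mathbf 1[g=c]-1$ has average at
most $\eta$ in absolute value on these balls, and its absolute value has
average at most 3. By (c), the marginal is at most
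$(\eta+3\eta_k)\nu(x_{-j})$ in absolute value.

Thus $F_j\Delta$ is supported on configurations with $k+1$ flags, and
$\|F_j\Delta\|\le(\eta+3\eta_k)/\gamma$. Expanding $\Pi$, we see that
$\Pi\Delta-\Delta$ is supported on configurations with more than $k$ flags and
has norm at most $(2/\gamma)^n(\eta+3\eta_k)$. Therefore $\rho_{k+1}$ agrees
with $\rho_k$ on configurations with fewer than $k$ flags. On those with
exactly $k$ flags it equals $M\cdot\mathbf 1[g=c]\,\rho_k$, which is
nonnegative because $\eta_k\le1$. This gives (b), and the norm bound gives the
estimate in (c). Finally, $\Delta$ does not depend on the flag coordinates
numbered above $k$, and each $F_j$ preserves this property. This completes the
proof of (c).

Let $w_c=\rho_{n+1}$. By (b) it is nonnegative and supported on $\{g=c\}$. By
(a) it is symmetric, and its marginal on each $x_{-j}$ is that of $\nu$. In
particular it has total mass 1, and each entry is a flag with probability
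$\gamma$.
\end{proof}

From now on $N$ attains the minimum defining $\lambda_n$. The colorings of
Lemma \ref{lemma:exact} satisfy, for every $S$,
\[
   H(x^b[S])\le LN,\qquad H(x^f[S])\le n(1+\gamma n\log M).
\]
Letting first $L\to\infty$ and then $\gamma\to0$, we obtain
\begin{equation}\label{eq:limits}
   \frac{LN}{\log M}\to\lambda_n,\qquad\max_S\frac{H(x^f[S])}{\log M}\to0.
\end{equation}
Together with Claim \ref{claim:direct} this proves the main upper bound.

\begin{theorem}\label{thm:upper}
Every intersecting access structure $\Gamma$ with $n$ minimal qualified sets
satisfies $\scq(\Gamma)\le\lambda_n$ and $\sq(\Gamma)\le2\lambda_n$.\qed
\end{theorem}

It matters here that shares are measured by entropy: the flags occur rarely,
but they enlarge the dimension of the shares. The bounds can be halved if the
{\it core} $\bigcap_jA_j$ is large enough to store a public register.

\begin{theorem}\label{thm:core}
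If the core of $\U$ contains all but at most a $1/n$ fraction of the
participants, then $\scq(\U)\le\lambda_n/2+O(1)$ and
$\sq(\U)\le\lambda_n+O(1)$.
\end{theorem}
\begin{proof}
Let the core have $K$ members, and let $P'$ consist of the other participants.
Then $K\ge(n-1)|P'|$ and $|P'|\ge2^n-1$. Give each core member an independent
uniform mask in $\Z_M$. Share the sum of the secret and all the masks by Claim
\ref{claim:public}, for the structure on $P'$ with minimal qualified sets
$A_j\cap P'$. A coalition missing a core member learns nothing because of the
mask. Any other unqualified coalition is unqualified within $P'$.

Take $L$ even. Replace each classical string $z_p$ by $LN/2$ qubits using
superdense coding, and put the other halves of the entangled pairs into the
public register. A coalition containing $p$ can read $z_p$. For any other
coalition these halves are maximally mixed and independent of the rest. By
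(\ref{eq:limits}), the members of $P'$ now have relative share size
arbitrarily close to $\lambda_n/2$, or less. The public register has entropy
at most
\[
   \sum_jH(x_j)+|P'|\,LN/2=O\bigl((n^2+n|P'|)\log M\bigr)=O(K\log M).
\]
Run $K$ independent copies on a secret from $\Z_M^K$, and give the public
register of the $i$-th copy to the $i$-th core member. Every qualified set
contains the core, so the scheme remains perfect. Each core member has
relative share size $O(1)$.

For a quantum secret, encrypt each of its $K$ components by the quantum
one-time pad, whose key consists of two elements of $\Z_M$. Share the keys as
above, and give the $i$-th ciphertext to the $i$-th core member.
\end{proof}

In the next theorem secrecy stays perfect, but a qualified set may output a
wrong secret with probability at most $\eps$.

\begin{theorem}\label{thm:classical}
For every $\eps>0$, a sufficiently long classical secret can be shared with
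perfect secrecy and decoding error at most $\eps$ in each of the following
ways.
\begin{enumerate}
\item[(a)] For any access structure with $n$ minimal qualified sets, with
classical shares, a public register and complexity at most $\lambda_n+\eps$.
\item[(b)] For $\U$, without a public register and with complexity at most
$(4+o(1))n/\log n$, so that only $n$ shares are quantum: one of each type
$\{j\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Keep only the configurations without flags in (\ref{eq:public}), and
normalize. The quantum registers of the participants become constant and can
be dropped. The proof of secrecy treats each term separately, so it remains
valid. The new state has squared overlap at least $1-n\gamma$ with the old
one. Hence the decoding error is at most $\sqrt{n\gamma}$, and
(\ref{eq:limits}) finishes the proof.

(b) Here we take $N=2n$ and $\zeta=e^{2\pi i/N}$. Give each participant $p$ an
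independent uniform function $z_p:\Z_N\to\{0,1\}$. For $t\in\Z_N$ prepare the
normalization of
\[
   \sum_{r:[n]\to\Z_N\text{ injective}}\ \bigotimes_{j=1}^n
   \zeta^{tr_j}(-1)^{\sum_{p\in A_j}z_p(r_j)}\ket{r_j},
\]
and give the $j$-th factor to a participant of type $\{j\}$.

Let $B$ be unqualified. After averaging over the $z_p$ with $p\notin B$, a
term $\ket r\bra{r'}$ survives only if $r(S_p)=r'(S_p)$ for all these $p$.
Then $r$ and $r'$ have the same range, and the phases involving $t$ cancel. So
$B$ learns nothing, even if it is given all $n$ quantum registers.

The members of $A_j$ remove the signs from the $j$-th register. Its density
matrix then has diagonal entries $1/N$. Counting the injections of
$[n]\setminus\{j\}$ that avoid two given values $b\ne b'$ shows that its
$(b,b')$ entry is
\[
    \beta\,\zeta^{t(b-b')}/N,\qquad\text{where }\ \beta=\frac{N-n}{N-1}>\frac12 .
\]
A measurement in the Fourier basis therefore acts as the channel that returns
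$t$ with probability $\beta$ and a uniform value otherwise. This channel is
the same for all $j$, and its capacity exceeds $\frac12\log N-1$. Encode the
secret by a code of this rate with maximal error at most $\eps$, which exists
by Shannon's theorem, and share the symbols independently. Secrecy remains
perfect. The complexity is at most $(N+\log N)/(\frac12\log N-1)$.
\end{proof}

Part (a) also limits what can be proved about classical schemes. For a set $A$
of participants, possibly together with the secret, put
$f(A)=H(A\mid Q)/\log M$, where $Q$ is the public register. The shares and the
secret are classical, so $f$ is monotone and submodular. As $\eps\to0$, a
subsequence of these functions converges to one that meets all constraints of
the entropy method and has $f(p)\le\lambda_n$ for every participant $p$.
Consequently, the lower bound of \cite{universal} cannot be improved by more
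than a factor $1+o(1)$ using linear information inequalities that stay valid
when conditioned on a quantum system.

\section{Lower bound}

In this section we first adapt the independent sequence method, and then prove
the stronger bound for stabilizer schemes. Let $R$ be a reference system. It
is maximally entangled with the secret if that is quantum, and it is a copy of
the secret if that is classical. Put $\kappa=2$ in the first case and
$\kappa=1$ in the second. Let $Q$ be the public register, trivial if there is
none. Until Theorem \ref{thm:stabilizer}, all entropies are divided by
$\log M$. Then
\begin{equation}\label{eq:conditions}
  I(R;BQ)=0,\qquad\kappa-\delta\le I(R;AQ)\le\kappa
\end{equation}
for unqualified $B$ and qualified $A$. For perfect schemes $\delta=0$. For a
classical secret with perfect secrecy and decoding error at most
$\eps\le1/2$, Fano's inequality allows $\delta=\eps+h_2(\eps)$, where $h_2$ is
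the binary entropy function.

\begin{lemma}\label{lemma:step}
Let $C$, $Y$ and $\{b\}$ be disjoint sets of participants. Suppose $C$ is
unqualified, while $CY$ and $Cb$ are qualified. Then
$I(Y;b\mid CQ)\ge\kappa-2\delta$.
\end{lemma}
\begin{proof}
Expanding $I(Y;bR\mid CQ)$ in two ways gives
\[
  I(Y;b\mid CQ)=I(Y;b\mid CQR)+I(Y;R\mid CQ)-I(Y;R\mid CbQ).
\]
The first term on the right is nonnegative by strong subadditivity. By
(\ref{eq:conditions}), the second is at least $\kappa-\delta$ and the third is
at most $\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Put $k=\lceil\log n\rceil$. Every universal structure satisfies
\[
    \sq(\U)\ge\frac{n-1}k\qquad\text{and}\qquad\scq(\U)\ge\frac{n-1}{2k}.
\]
Furthermore, consider a scheme for a classical secret on $\U$ with perfect
secrecy and decoding error at most $\eps\le1/2$, possibly with a public
register. If all participants lying in at least two minimal qualified sets
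have classical shares, its complexity is at least $(1-2\delta)(n-1)/k$, where
$\delta=\eps+h_2(\eps)$.
\end{theorem}
\begin{proof}
List $n$ largest subsets of $[k]$ as $C_1,\dots,C_n$, in order of
nonincreasing size. Then $C_1=[k]$, and $C_j\not\subseteq C_i$ for $j<i$. For
$v\in[k]$ choose a participant $a_v$ of type $\{i:v\in C_i\}$. Since
$n>2^{k-1}\ge k\ge2$, all subsets of size $k-1$ are on the list. So these
types are distinct and have at least two elements. Identify $[k]$ with
$X=\{a_1,\dots,a_k\}$, so that $C_i=X\cap A_i$.

Choose a participant $b_i$ of type $\{i\}$ for each $i$. Let $Z$ consist of
all participants outside $X\cup\{b_1,\dots,b_n\}$, and put
$D_i=Z\cup\{b_1,\dots,b_{i-1}\}$. Fix $i\ge2$. The set $D_iC_i$ is
unqualified: it misses $b_j\in A_j$ when $j\ge i$, and it misses an element of
$C_j\subseteq A_j$ when $j<i$. On the other hand, $D_iC_ib_i$ contains $A_i$,
and $D_iX$ contains $A_1$. By the chain rule and Lemma \ref{lemma:step},
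\[
  I(X;b_i\mid D_iQ)\ge I(X\setminus C_i;b_i\mid D_iC_iQ)\ge\kappa-2\delta .
\]
Summing over $i=2,\dots,n$ gives
\[
  (\kappa-2\delta)(n-1)\le H(X\mid D_2Q)-H(X\mid D_{n+1}Q).
\]
The right-hand side is at most $2H(X)$ by the Araki--Lieb inequality, and at
most $H(X)$ if the shares in $X$ are classical. As $H(X)\le\sum_vH(a_v)$, all
three bounds follow.
\end{proof}

A {\it stabilizer scheme} encodes $\ell$ qudits of prime dimension $q$ into a
stabilizer code and distributes the physical qudits, possibly discarding some.
Identify Pauli operators, up to phase, with vectors in a symplectic space over
$\mathbb F_q$, and let $G$ be the stabilizer. The logical operators form the
space $G^\perp/G$, which has dimension $2\ell$ and carries a nondegenerate
form. We use three standard facts \cite{gottesman,cleaning,songcao}.
\begin{itemize}
\item A set of qudits recovers the secret if and only if every logical
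operator has a representative supported on it.
\item A set of qudits has no information if and only if its complement,
including the discarded qudits, recovers the secret.
\item If $p$ holds $d_p$ qudits and $G_p$ is the part of $G$ supported on
them, then $H(p)=(d_p-\dim G_p)\log q$.
\end{itemize}
The first step of the next proof is a form of the correspondence between
stabilizer schemes and classical linear schemes; see \cite{songcao}.

\begin{theorem}\label{thm:stabilizer}
Every perfect stabilizer scheme for a quantum secret on $\U$ has complexity at
least $n/4$.
\end{theorem}
\begin{proof}
Let $E$ be the dual space of $G^\perp/G$. For each $j$ choose a linear map
$\alpha_j$ assigning to each logical operator a representative supported on
$A_j$. For a participant $p$, let $Y_p$ consist of the vectors supported on
the qudits of $p$ and orthogonal to $G_p$. Define
\[
  \psi_p:Y_p\to E^n,\qquad
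  \psi_p(z)=\bigl(\langle\alpha_j(\cdot),z\rangle\bigr)_{j\in[n]},
\]
and let $W_p$ be its image. Vectors in $W_p$ vanish outside $S_p$. As $\psi_p$
vanishes on $G_p$, we have $\dim W_p\le2(d_p-\dim G_p)$. So the complexity is
at least $D/\dim E$, where $D=\max_p\dim W_p$.

Suppose the types of a set $C$ of participants cover $[n]$. Then
$P\setminus C$ is unqualified. So each logical operator $v$ has a
representative $z$ supported on $C$ and the discarded qudits. Its component
$z_p$ lies in $Y_p$, and every coordinate of $\sum_{p\in C}\psi_p(z_p)$ equals
$\langle\cdot,v\rangle$. As the form is nondegenerate,
\begin{equation}\label{eq:constant}
   (e,\dots,e)\in\sum_{p\in C}W_p\qquad\text{for all }e\in E.
\end{equation}

Choose one participant of each type $S$, and write $W_S$ for its space. Let
$e_S\in E^n$ be the vector equal to $e$ on $S$ and zero elsewhere. Applying
(\ref{eq:constant}) to $S$ and the singletons outside $S$ shows that
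$e_S\in W_S$ for all $e\in E$. For $i\in S$ put
$E_{S,i}=\{e:e_{\{i\}}\in W_S\}$. These subspaces sit in different
coordinates, so
\begin{equation}\label{eq:sum}
   \sum_{i\in S}\dim E_{S,i}\le D.
\end{equation}

Now suppose $S\cup T=[n]$ and $S\cap T=\{i\}$. By (\ref{eq:constant}), each
$e_{[n]}$ is the sum of a vector in $W_S$ and a vector in $W_T$. These must
have the form $e_S-e'_{\{i\}}$ and $e_T-e''_{\{i\}}$ with $e'+e''=e$. Then
$e'\in E_{S,i}$ and $e''\in E_{T,i}$, so
\[
   \dim E_{S,i}+\dim E_{T,i}\ge\dim E .
\]
Average this over all such pairs with $|S|=a=\lceil n/2\rceil$. Given $S$, the
index $i$ is uniform in $S$, and the same holds for $T$. By (\ref{eq:sum}),
\[
   \frac Da+\frac D{n+1-a}\ge\dim E,\qquad\text{so}\qquad
   \frac D{\dim E}\ge\frac{a(n+1-a)}{n+1}\ge\frac n4 .\qedhere
\]
\end{proof}

By Theorems \ref{thm:upper} and \ref{thm:stabilizer}, stabilizer schemes for
$\U$ miss the optimum by a factor of at least $(\frac18-o(1))\log n$. Our
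schemes hide the secret in a phase, and we do not know a classical substitute
for this step. Whether purely classical schemes for $\U$ can have complexity
$o(n)$ remains open.

\end{document}
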